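# How Calm Can the Middle Be? The Exact Trade-off Between Trajectory-Level and Per-Noise-Level Memorization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorization in a diffusion model can be measured on generated samples, or at each noise level by denoising held-out points. We ask how low the second measure can stay when the first is nearly 100%. For nearly orthogonal data, we find the exact answer among models whose denoisers are the posterior means of one distribution. If such a model copies its $N$ training points with probability $1-N^{-\alpha}$, its least possible peak per-noise-level rate tends to $M\big(2/(1+\sqrt{1+4\alpha})\big)$, where $M$ is an explicit Poisson–Dirichlet probability. The optimum is approached by copying according to a Zipf law. If all training points are copied equally often, the answer is $M\big(1/(1+\sqrt\alpha)\big)$. The second lower bound holds for every denoiser with excess training loss $N^{-\alpha}$, and its proof locates both edges of the danger zone. Up to a factor of 9, it extends to Gaussian data with any power-law spectrum. The first bound can fail completely when one principal component dominates.

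## 1 Introduction

A diffusion model can be tested for memorization in two ways. One can draw samples and count the copies of training data. One can also add noise to a held-out point and check whether a single denoising step returns a training point. Dodson et al. [1] introduced the second test and named the two notions *trajectory-level* and *per-noise-level* memorization. Their model trained on 1,000 images is flagged on 92.2% of its samples. Yet its per-noise-level rate peaks at only about 26%, at medium noise, and nearly vanishes at both ends of the schedule.

**Our work.** The gap between these two numbers raises a question: *if a model almost always copies, how low can its memorization rate be at its worst noise level?*

The answer is governed by the exponent $\alpha$ for which the probability of not copying is $N^{-\alpha}$. For nearly orthogonal data, we first find every limiting curve that copying can force on the per-noise-level rate (Theorem 3.3). The curve depends on how often each training point is copied, but a weighted area associated with it always equals $\alpha$. Minimizing the peak subject to this area gives the exact trade-off (Theorem 4.1). In particular, a model can copy with probability tending to one while its rate tends to zero at all noise levels simultaneously. Section 5 shows which conclusions survive for anisotropic data.

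**More related work.** Biroli et al. [3] described the collapse of the empirical optimal denoiser through the random energy model. The closest work is that of Biroli and Mézard [4]. For uniform weights and $\log N\propto d$, they obtain the exponential order of the kernel density estimate at a test point and the Poisson–Dirichlet statistics of its weights. What we say about the empirical optimal denoiser itself is their picture in a different scaling. Hunt et al. [5] locate the transition where a mutual information reaches $\log N$. The roles of local coverage and duplication are studied in [6, 7].

Song et al. [8] and Latourelle-Vigeant et al. [9] stress that fitting the training objective need not determine the model at test points. Farghly et al. [10] bound the sum of the training and population losses from below. We determine where a given fit does fix the memorization rate, and we optimize over all data-dependent copying weights. To our knowledge, no inequality between the two memorization rates was known.

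Three ideas are borrowed. Theis et al. [11] mix in a little of a good model to defeat a held-out evaluation. Poisson–Dirichlet weights are derived from concentration of the energy by the method of Ghirlanda and Guerra [12, 13]. Our extremal model is suggested by the invariance of power-law weights under independent random tilts [14].

## 2 Background

Let $\mathcal D=\{x_1,\dots,x_N\}$ be drawn i.i.d. from a distribution $p$ on $\mathbb R^d$, with empirical distribution $p_{\mathcal D}$. Throughout, $X_\sigma=X+\sigma Z$ is a noisy *test* point: $X\sim p$ and $Z\sim\mathcal N(0,I_d)$ are independent of each other and of $\mathcal D$. We write $\ell=\log N$. The dimension, distributions and models may depend on $N$, and limits are taken as $N\to\infty$.

**Exact models.** For a distribution $q$ with finite mean, let $q_\sigma$ be the density of $q*\mathcal N(0,\sigma^2I)$, and let $m^q_\sigma$ be the posterior mean under the prior $q$. With $m=m^q$, the sampling ODE $dx/d\sigma=(x-m_\sigma(x))/\sigma$ transports $q_{\sigma_{\max}}$ to $q_{\sigma_{\min}}$. It therefore samples $q$ as $\sigma_{\max}\to\infty$ and $\sigma_{\min}\to0$. We call $m^q$ an *exact model*. The empirical optimal denoiser is $m^{p_{\mathcal D}}$.

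**Per-noise-level memorization.** A point is *memorized* if its distances to the two nearest training points satisfy $d_{1\mathrm{NN}}<d_{2\mathrm{NN}}/3$ [2]. Following [1], for fixed $\mathcal D$ we set
$$R_\sigma(m)=\mathbb P\big(m_\sigma(X_\sigma)\text{ is memorized}\big),\qquad R^*(m)=\sup_{\sigma>0}R_\sigma(m).$$

**Trajectory-level memorization.** Fix any sequence $\eta_N\to0$. The set $\mathcal C$ of *copies* consists of the points within distance $\eta_N$ of $\mathcal D$. For $\alpha>0$, let $\mathcal Q_\alpha$ be the set of distributions
$$q=(1-\varepsilon)\nu+\varepsilon\rho,\qquad \varepsilon\le N^{-\alpha},\quad \nu(\mathcal C)=1,\quad \int\|x\|\,d\rho\le\ell .$$
Both $\nu$ and $\rho$ may depend arbitrarily on $\mathcal D$. Let $\mathcal Q_\alpha^{\rm even}$ be the subset with $\nu=p_{\mathcal D}$.

Our lower bounds hold for a wider class than exact models.

**Definition 2.1.** A family of measurable denoisers $m$ has *accuracy $\alpha$ for $\nu$* if
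$$\sup_{\sigma>0}\int\min\big(1,\|m_\sigma-m_\sigma^\nu\|^2\big)\,\nu_\sigma\le N^{-\alpha+o(1)}.$$

Any network with excess training loss at most $N^{-\alpha}$ at each level has accuracy $\alpha$ for $p_{\mathcal D}$. If $q\in\mathcal Q_\alpha$ and the data have norm $N^{o(1)}$, then $m^q$ has accuracy $\alpha$ for $\nu$. Indeed, $m^q_\sigma-m^\nu_\sigma=(\varepsilon\rho_\sigma/q_\sigma)(m^\rho_\sigma-m^\nu_\sigma)$, so
$$\int\|m^q_\sigma-m^\nu_\sigma\|\,\nu_\sigma\le\frac{\varepsilon}{1-\varepsilon}\Big(\ell+\sup_{x\in\mathcal C}\|x\|\Big),$$
and $\min(1,t^2)\le t$.

**Nearly orthogonal data.** In Sections 3 and 4 we assume that, for independent $X,X'\sim p$ and every fixed $\lambda>0$,
$$\mathbb E\,N^{\lambda|X\cdot X'|}+\mathbb E\,N^{\lambda|\|X\|^2-1|}=N^{o(1)}.\tag{1}$$
For example, $\mathcal N(0,\Sigma)$ satisfies (1) if $\operatorname{tr}\Sigma=1$ and $\ell\|\Sigma\|\to0$. This is because $X\cdot X'$ and $\|X\|^2-1$ have log moment generating functions at most $2t^2\|\Sigma\|$ when $|t|\|\Sigma\|\le1/4$.

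For identically distributed $U_k$, Jensen's inequality gives $\mathbb E\max_{k\le n}U_k\le(\lambda\ell)^{-1}\log(n\,\mathbb EN^{\lambda U_1})$. Hence (1) implies that, in probability over $\mathcal D$,
$$\max_{i,j}|x_i\cdot x_j-\delta_{ij}|\to0,\qquad \mathbb E_X\max_i|X\cdot x_i|\to0.\tag{2}$$
In those two sections we fix any sequence of datasets satisfying (2).

## 3 The Memorization Curve

### 3.1 Two Key Quantities

**Posterior weights at a test point.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $0<\theta<1$, the Poisson–Dirichlet law $\mathrm{PD}(\theta)$ is the law of the weights $w_j=\Gamma_j^{-1/\theta}/\sum_i\Gamma_i^{-1/\theta}$. We take $\mathrm{PD}(0)$ and $\mathrm{PD}(1)$ to be the point masses at $(1,0,\dots)$ and $(0,0,\dots)$.

For orthonormal data and decreasing weights, the value of $9d_{1\mathrm{NN}}^2-d_{2\mathrm{NN}}^2$ at $\sum_jw_jx_j$ is
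$$G(w)=8+8\sum_jw_j^2-18w_1+2w_2 .$$
We therefore define
$$M(\theta)=\mathbb P\big(G(w)<0\big),\qquad w\sim\mathrm{PD}(\theta).$$

**Lemma 3.1.** *The function $M$ is continuous and nonincreasing, with $M(0)=1$ and $M(1)=0$. For every $\theta$, $\mathbb P(G(w)=0)=0$. For $0<\theta<1$,*
$$\frac{\sin\pi\theta}{\pi\theta}\Big(\frac13\Big)^\theta\le M(\theta)\le\frac{\sin\pi\theta}{\pi\theta}\Big(\frac23\Big)^\theta .$$

**The coverage exponent.** We measure coverage by the likelihood ratio of noisy copies to noisy test points. Put $\sigma_c=(2\ell)^{-1/2}$ and write noise levels as $\sigma_c/\beta$.

**Definition 3.2.** A *profile* is a right-continuous nondecreasing function $s$ on $(0,\infty)$ with $0\le s(\beta)\le\min(\beta,1)$. It defines
$$\theta(\beta)=\frac{s(\beta)}\beta,\qquad F(\beta)=\int_0^\beta2t\,\big(1-\theta(t)\big)\,dt .$$
A sequence of distributions $\nu$ on $\mathcal C$ *has profile $s$* if, whenever $\sigma_c/\sigma\to\beta\in(0,\infty)$,
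$$\nu_\sigma(X_\sigma)/p_\sigma(X_\sigma)=N^{-F(\beta)+o_P(1)}.$$

### 3.2 Characterization of the Curves

The slope of the coverage exponent determines the memorization rate.

**Theorem 3.3.**

1. *Every sequence of distributions on $\mathcal C$ has a profile along a subsequence. Every profile occurs, and $p_{\mathcal D}$ has profile $\min(\beta,1)$.*
2. *Let $\nu$ have profile $s$, and let $m$ have accuracy $\alpha$ for $\nu$. If $s$ is continuous at $\beta$, $F(\beta)<\alpha$ and $\sigma_c/\sigma\to\beta$, then $R_\sigma(m)\to M(\theta(\beta))$.*
3. *Let $\nu$ have profile $s$, and put $q=(1-N^{-\alpha})\nu+N^{-\alpha}p$. If $F(\beta)>\alpha$, then $\sup_{\sigma\le\sigma_c/\beta}R_\sigma(m^q)\to0$.*

The proof is in Appendix A. Accuracy $\alpha$ thus fixes the curve up to the first $\beta_\alpha$ satisfying the *area law*
$$\int_0^{\beta_\alpha}\big(1-\theta(\beta)\big)\,d(\beta^2)=\alpha.\tag{3}$$

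For $\nu=p_{\mathcal D}$ we have $F(\beta)=(\beta-1)_+^2$. This gives three regimes for denoisers of accuracy $\alpha$, at each fixed ratio $\sigma/\sigma_c$.

| Regime | Noise level | Limit of $R_\sigma(m)$ |
|---|---|---|
| Large noise | $\sigma\ge\sigma_c$ | $0$ for every such denoiser |
| Danger zone | $\sigma_c/(1+\sqrt\alpha)<\sigma<\sigma_c$ | $M(\sigma/\sigma_c)$ for every such denoiser |
| Small noise | $\sigma<\sigma_c/(1+\sqrt\alpha)$ | Not determined, and $0$ is attained |

**Remark 3.4.** The Gaussian shell coverage of [1] does not detect the lower edge. At $\sigma=\sigma_c/\beta$ we have $\|X_\sigma-x_1\|^2/\sigma^2=\|Z\|^2+O_P(\ell)$, while a shell tolerates deviations of order $\sqrt d$. If $d\gg\ell^2$, a single shell therefore gives high coverage for every fixed $\beta$. The lower edge is set by the training accuracy.

The same edge governs a version of the denoiser swapping experiment in [1].

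**Corollary 3.5.** *Let $q$ be as in Theorem 3.3(3). Sample with $m^p$ down to level $\sigma_c/\beta$, and then with $m^q$ down to a sufficiently small $\sigma_{\min}$. If $F(\beta)<\alpha$, the output is memorized with probability tending to $1$, for both the ODE and the reverse SDE. If $F(\beta)>\alpha$, this probability tends to $0$ for the reverse SDE.*

## 4 The Calmest Memorizing Model

Even copying accumulates the whole area in (3) after $\beta=1$, which produces a narrow, tall hump. Uneven copying can accumulate area earlier. The best choice makes $\theta(\beta)$ constant.

**Theorem 4.1.** *For every $\alpha>0$,*
$$\lim_{N\to\infty}\ \inf_{q\in\mathcal Q_\alpha}R^*(m^q)=M\Big(\frac2{1+\sqrt{1+4\alpha}}\Big),\qquad \lim_{N\to\infty}\ \inf_{q\in\mathcal Q^{\rm even}_\alpha}R^*(m^q)=M\Big(\frac1{1+\sqrt\alpha}\Big).$$
*The first value bounds $\liminf R^*(m)$ from below whenever $m$ has accuracy $\alpha$ for some distribution on $\mathcal C$. The second does so whenever $m$ has accuracy $\alpha$ for $p_{\mathcal D}$.*

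*If instead $\varepsilon\to0$ with $\varepsilon=N^{-o(1)}$, then $q=(1-\varepsilon)p_{\mathcal D}+\varepsilon p$ satisfies $R^*(m^q)\to0$.*

The proof is in Appendix B. The first infimum is approached by copying $x_i$ with probability proportional to $i^{-\kappa}$, where $\kappa$ decreases to $(1+\sqrt{1+4\alpha})/2$ and the largest weights are truncated. By Lemma 3.1, the two values are of order $\alpha$ and $\sqrt\alpha$ as $\alpha\to0$. Both tend to $1$ as $\alpha\to\infty$.

**Remark 4.2.** The figures $N=1000$ and 92.2% from [1] correspond to $\alpha\approx0.37$. Lemma 3.1 then places the second value between about 24% and 37%, and the reported peak is about 26%. This is only an illustration, since neither the data nor the network in that experiment is covered by our hypotheses.

**Remark 4.3.** Some condition such as Definition 2.1 is necessary. Let $m_\sigma(y)=x_1$ if $\sigma\le\sigma_c$ and $y\cdot x_1\ge1/3$, and let $m_\sigma(y)=x_1/2$ otherwise. Every ODE trajectory eventually enters the first case, stays there and converges to $x_1$. Test points fall in that case with vanishing probability, and $x_1/2$ is not memorized. Hence $R^*(m)\to0$.

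## 5 Anisotropic Data

Images are far from orthogonal, so we now drop assumption (1). Let $p=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We assume only that
$$\liminf_{N\to\infty}\sum_{j>n}\lambda_j>0\quad\text{for every fixed }n.\tag{4}$$
This includes $\lambda_j\propto j^{-\gamma}$ for each $\gamma\ge0$, with $d\to\infty$ at any rate relative to $N$. Put $I(\tau)=\frac12\sum_j\log(1+\lambda_j/\tau)$, and define $\sigma_I$ by $I(\sigma_I^2)=\ell$. This is the threshold of [5].

**Theorem 5.1.** *Assume (4). Suppose that $m$ has accuracy $\alpha$ for $p_{\mathcal D}$ with probability tending to one. For each $\theta\in\big(1/(1+\sqrt\alpha),1\big)$ there is a deterministic level $\sigma\in[\theta\sigma_I,\sqrt\theta\,\sigma_I]$ such that*
$$\liminf_{N\to\infty}\mathbb E_{\mathcal D}R_\sigma(m)\ge\frac{\sin\pi\theta}{\pi\theta}\,13^{-\theta}\ge\frac{M(\theta)}9 .$$

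So even copying forces a wild middle for all these spectra. Uneven copying need not, because the copies can lie in a region that test points rarely visit.

**Proposition 5.2.** *Let $p=\mathcal N(0,1)\otimes\mathcal N(0,I_n/n)$ with $n/\ell\to\infty$, and fix $\alpha>0$. With probability tending to one, there is $q\in\mathcal Q_\alpha$ such that $\nu$ is uniform on $N^{1-o(1)}$ training points and $R^*(m^q)=o(1)$.*

This $p$ satisfies (4) after scaling by $1/\sqrt2$. Both proofs are in Appendix C.

## 6 Discussion

A low per-noise-level rate is weak evidence against copying. Even for exact models on nearly orthogonal data, it constrains only the exponent $\log(1/\varepsilon)/\log N$. With a dominant principal component, it need not constrain that exponent either. Conversely, a polynomially accurate fit to the training objective forces memorization at medium noise in all the settings above, whatever the architecture.

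Our results are asymptotic and do not predict the accuracy that training reaches. At the trajectory level we count near-exact copies, which is stricter than the one-third test. The exact trade-off for anisotropic data remains open, as does the ODE version of the second half of Corollary 3.5.

## Appendix A. Posterior Weights and Coverage

We use three classical facts. The first two are in [15, Chapters 2–4], and the third is in [16, Chapter 9].

- **(F1)** For $0<\theta<1$, a size-biased pick from $\mathrm{PD}(\theta)$ has law $\mathrm{Beta}(1-\theta,\theta)$.
- **(F2)** Given a sequence of random probability vectors, draw labels independently from each and partition the draws by equality. Suppose these partitions converge in law to the process in which draw $n+1$ joins each existing block $B$ with probability $(|B|-\theta)/n$, where $\theta\in[0,1]$. Then the ranked weights converge in law to $\mathrm{PD}(\theta)$ in the product topology.
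- **(F3)** For independent standard normal $g_i$ and $n=\lceil N^{r^2}\rceil$, the quantity $\ell^{-1}\mathbb E\log\big(n^{-1}\sum_{i\le n}e^{\beta\sqrt{2\ell}\,g_i}\big)$ tends to $\beta^2-(\beta-r)_+^2$.

### A.1 Proof of Lemma 3.1

At $\theta=0$ and $\theta=1$ we have $G=-2$ and $G=8$. For $0<\theta<1$, put $u_j=(\Gamma_1/\Gamma_j)^{1/\theta}$, $S=\sum_{j\ge2}u_j$ and $Q=\sum_{j\ge2}u_j^2$. Then
$$G=\frac{2(g-1)}{1+S},\qquad g=u_2+\frac{4(S^2+Q)}{1+S}.$$
Since $Q\le S^2$, the function $g$ is nondecreasing in each $u_j$ and strictly increasing in $u_2$. Hence $M$ is nonincreasing.

The ratio $\Gamma_1/\Gamma_2$ is uniform and independent of $(\Gamma_j)_{j\ge2}$, so $\mathbb P(g=1)=0$. As $g$ is almost surely continuous in $\theta$, $M$ is continuous on $(0,1)$.

At most one weight exceeds $1/2$. For $0<z\le1$, (F1) therefore gives
$$\mathbb P(S\le z)=\frac{\sin\pi\theta}{\pi}\int_{1/(1+z)}^1w^{-1-\theta}(1-w)^{\theta-1}dw=\frac{\sin\pi\theta}{\pi\theta}\,z^\theta.\tag{5}$$
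If $S<1/3$, then $g\le S+8S^2/(1+S)<1$. If $g<1$, then $4S^2<1+S$, so $S<2/3$. This proves the two bounds, which also give continuity at the endpoints. ∎

### A.2 Change of Measure

The next lemma holds for every $p$ with finite mean.

**Lemma A.1.** *(a) For measurable $f$ with values in $[0,1]$,*
$$\mathbb Ef(X_\sigma)\le\mathbb P\big(\nu_\sigma(X_\sigma)<N^{-\alpha'}p_\sigma(X_\sigma)\big)+N^{\alpha'}\int f\,\nu_\sigma .$$
*If the first term tends to zero and $m$ has accuracy $\alpha>\alpha'$ for $\nu$, then $\|m_\sigma(X_\sigma)-m^\nu_\sigma(X_\sigma)\|\le N^{-(\alpha-\alpha')/3}$ with probability tending to one.*

*(b) Let $q=(1-\varepsilon)\nu+\varepsilon p$ and $\omega=\varepsilon p_\sigma/q_\sigma$. Then $m^q_\sigma=(1-\omega)m^\nu_\sigma+\omega m^p_\sigma$, and $\mathbb E\,\omega(X_\sigma)$ is nonincreasing in $\sigma$.*

*Proof.* For (a), split $\int fp_\sigma$ according to the likelihood ratio. Then take $f$ to be the indicator that the claimed bound fails, and use Markov's inequality.

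In (b), the identity is Bayes' rule. Also $\mathbb E\,\omega(X_\sigma)=\varepsilon\big(1+\chi^2(p_\sigma\|q_\sigma)\big)$, which is nonincreasing by the data processing inequality. ∎

### A.3 Proof of Theorem 3.3

Let $i(x)$ be the index of the training point nearest to $x\in\mathcal C$. By (2),
$$x\cdot x'=\mathbf 1\{i(x)=i(x')\}+o(1)\quad\text{uniformly on }\mathcal C\times\mathcal C,\qquad \mathbb E\sup_{x\in\mathcal C}|x\cdot X|\to0.\tag{6}$$

**Step 1: existence of a limit.** Consider the convex function
$$\Lambda_N(t)=\ell^{-1}\,\mathbb E\log\int e^{t\sqrt{2\ell}\,x\cdot Z}\,\nu(dx),\qquad t\ge0.$$
Let $\langle\cdot\rangle$ denote the average over independent draws $x^1,x^2,\dots$ from the normalized tilted measure. Gaussian integration by parts and (6) give
$$\Lambda_N'(t)=\sqrt{2/\ell}\;\mathbb E\langle x^1\cdot Z\rangle=2t\,\mathbb E\langle\|x^1\|^2-x^1\cdot x^2\rangle\in[0,\,2t+o(1)].$$
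Moreover, $\mathbb E\langle x_{i(x^1)}\cdot Z\rangle\le\mathbb E\max_ix_i\cdot Z\le(1+o(1))\sqrt{2\ell}$, and
$$\mathbb E\langle(x^1-x_{i(x^1)})\cdot Z\rangle=t\sqrt{2\ell}\;\mathbb E\langle(x^1-x_{i(x^1)})\cdot(x^1-x^2)\rangle=o(\sqrt\ell).$$
Thus $\Lambda_N'(t)\le2+o(1)$ as well. These bounds are uniform for bounded $t$.

Along a subsequence, $\Lambda_N$ therefore converges locally uniformly to a convex function $\Lambda$. Half of its right derivative is a profile $s$, and $F(\beta)=\beta^2-\Lambda(\beta)$.

**Step 2: the likelihood ratio.** Let $\sigma=\sigma_c/\beta_N$ with $\beta_N\to\beta>0$. Define
$$h(x)=\sigma^{-2}\Big(x\cdot X+\frac{1-\|x\|^2}2\Big),\qquad \varphi_N(t)=\ell^{-1}\log\int e^{t\sqrt{2\ell}\,x\cdot Z+h(x)}\,\nu(dx).$$
The function $h$ is independent of $Z$, and $\mathbb E\sup_{\mathcal C}|h|=o(\ell)$ by (6). Without $h$, the Gaussian Poincaré inequality bounds the variance of $\varphi_N(t)$ by $O(t^2/\ell)$. Hence
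$$\mathbb E|\varphi_N(t_N)-\Lambda(t)|\to0\quad\text{whenever }t_N\to t.\tag{7}$$

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. At the point $X_\sigma$ we have $\nu_\sigma/\phi_\sigma=N^{\varphi_N(\beta_N)-\beta_N^2}$. At the same point,
$$\mathbb E[\phi_\sigma/p_\sigma]=1,\qquad \mathbb E[p_\sigma/\phi_\sigma]=\mathbb Ee^{X\cdot X'/\sigma^2}=N^{o(1)}$$
by (1). Markov's inequality gives $p_\sigma/\phi_\sigma=N^{o_P(1)}$.

So $\nu$ has profile $s$ along the subsequence. Since this argument identifies every subsequential limit, $\nu$ has profile $s$ if and only if $\Lambda_N(\beta)\to2\int_0^\beta s$ for all $\beta$.

**Step 3: the posterior weights.** Suppose $s$ is continuous at $\beta$, and abbreviate $s=s(\beta)$ and $\theta=s/\beta$. From now on $\langle\cdot\rangle$ refers to the posterior under $\nu$ given $X_\sigma$. This is the tilted measure in $\varphi_N(\beta_N)$.

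Put $\xi(x)=x\cdot Z/\sqrt{2\ell}$. For $0<u<\beta$, Jensen's inequality and $e^{|a|}\le e^a+e^{-a}$ give
$$2u\,\langle|\xi-s|\rangle\le\frac{\log2}\ell+\max_\pm\big[\varphi_N(\beta_N\pm u)-\varphi_N(\beta_N)\mp2us\big].$$
Take expectations, apply (7), and then let $u\to0$. Since $\Lambda'(\beta)=2s$, we obtain $\mathbb E\langle|\xi-s|\rangle\to0$.

Fix a partition of $\{1,\dots,n\}$, one of its blocks $B$, and $k\in B$. Let $f$ be the indicator that the labels $i(x^1),\dots,i(x^n)$ induce this partition. Integration by parts in $Z$ gives
$$\mathbb E\langle f\,\xi(x^k)\rangle=\beta_N\,\mathbb E\Big\langle f\Big(\sum_{l\le n}x^k\cdot x^l-n\,x^k\cdot x^{n+1}\Big)\Big\rangle .$$
The left side is $s\,\mathbb E\langle f\rangle+o(1)$. By (6), the identity becomes
$$\mathbb E\big\langle f\,\mathbf 1\{i(x^{n+1})=i(x^k)\}\big\rangle=\frac{|B|-\theta}n\,\mathbb E\langle f\rangle+o(1).$$
By induction on $n$, the partitions converge to the process in (F2). So the ranked posterior masses $w$ of the labels converge in law to $\mathrm{PD}(\theta)$.

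On ranked weights, $\sum_{j>n}w_j^2\le1/n$. Thus $G$ is continuous in the product topology, and $G(w)$ converges in law.

**Step 4: part 2.** Index the training points by decreasing posterior mass. Then $m^\nu_\sigma(X_\sigma)$ is within $\eta_N$ of $\sum_jw_jx_j$. If $F(\beta)<\alpha$, Lemma A.1(a) shows that $m_\sigma(X_\sigma)$ is within $o_P(1)$ of the same point. By (2), uniformly in $j$,
$$\|m_\sigma(X_\sigma)-x_j\|^2=1-2w_j+\sum_iw_i^2+o_P(1).$$
Hence $9d_{1\mathrm{NN}}^2-d_{2\mathrm{NN}}^2=G(w)+o_P(1)$. The limit law of $G(w)$ has no atom at zero, which proves part 2.

**Step 5: part 3.** Let $q=(1-\varepsilon)\nu+\varepsilon p$. Since $m_\sigma^p(X_\sigma)=\mathbb E[X\mid X_\sigma]$, we have
$$\|m_\sigma^p(X_\sigma)\|=O_P(1),\qquad \max_i|m^p_\sigma(X_\sigma)\cdot x_i|=o_P(1)$$
along any sequence of noise levels. Along any such sequence, the output $m^q_\sigma(X_\sigma)$ therefore satisfies
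$$9d_{1\mathrm{NN}}^2-d_{2\mathrm{NN}}^2=G\big((1-\omega)w\big)+8\omega^2\|m^p_\sigma(X_\sigma)\|^2+o_P(1).\tag{8}$$

If $\varepsilon=N^{-\alpha+o(1)}$ and $F(\beta)>\alpha$, then $\omega\to1$ in probability at level $\sigma_c/\beta$. By Lemma A.1(b), this also holds along any sequence of smaller levels. The right side of (8) is then at least $8-o_P(1)$, which proves part 3.

**Step 6: which profiles occur.** For $r\in[0,1]$, let $U_r$ be uniform on the first $\lceil N^{r^2}\rceil$ training points. By Gaussian interpolation, replacing the $x_i\cdot Z$ by independent standard normals changes $\Lambda_N(t)$ by at most $2t^2\max_{i,j}|x_i\cdot x_j-\delta_{ij}|$. So (F3) shows that $U_r$ has $F(\beta)=(\beta-r)_+^2$. The case $r=1$ is $p_{\mathcal D}$.

Likelihood ratios are linear in $\nu$. A finite mixture of the $U_{r_k}$ with weights $N^{-A_k+o(1)}$ therefore has
$$F(\beta)=\min_k\big[A_k+(\beta-r_k)_+^2\big].\tag{9}$$

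Now take any profile $s$ and a dense sequence $\beta_k>0$. Set $r_k=s(\beta_k)$ and $A_k=F(\beta_k)-(\beta_k-r_k)^2$. The concave function $F(\beta)-(\beta-r_k)^2$ attains its maximum $A_k$ at $\beta_k$. Since $F$ is nondecreasing, $F(\beta)\le A_k+(\beta-r_k)_+^2$ for all $\beta$, with equality at $\beta_k$.

By continuity, $F$ is the infimum of these functions. In particular $\inf_kA_k=0$. The normalized mixtures of the first $K$ terms thus have exponents converging to $F$ as $K\to\infty$. Letting $K$ grow slowly enough with $N$ gives a sequence with profile $s$. ∎

### A.4 Proof of Corollary 3.5

At the swap level $\sigma=\sigma_c/\beta$, the state has law $p_\sigma$. Let $f(y)$ be the probability that the remaining sampler, started at $y$, returns a point that is not memorized.

Both samplers carry $q_\sigma$ to $q_{\sigma_{\min}}$. For large $N$, the memorized points form an open set containing $\mathcal C$. So $\int fq_\sigma\le2N^{-\alpha}$ when $\sigma_{\min}$ is small enough. Since $\nu_\sigma\le2q_\sigma$, Lemma A.1(a) gives $\mathbb Ef(X_\sigma)\to0$ if $F(\beta)<\alpha$.

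The reverse SDE samples the conditional law given its starting point. Its output law is therefore within $1-\mathbb E\,\omega(X_\sigma)$ of $p_{\sigma_{\min}}$ in total variation. This distance tends to zero if $F(\beta)>\alpha$. For $\sigma_{\min}=o(\ell^{-1/2})$, a point $y\sim p_{\sigma_{\min}}$ has $\max_i|y\cdot x_i|=o_P(1)$ by (2). It is memorized with vanishing probability. ∎

## Appendix B. Proof of Theorem 4.1

Put $\theta_*=2/(1+\sqrt{1+4\alpha})$, the positive root of $\alpha\theta^2=1-\theta$.

### B.1 Lower Bounds

Let $m$ have accuracy $\alpha$ for a distribution $\nu$ on $\mathcal C$. Pass to a subsequence that realizes $\liminf R^*(m)$ and along which $\nu$ has a profile. The point $\beta_\alpha$ in (3) exists because $F(\beta)\ge(\beta-1)_+^2$.

Let $\theta_0$ be the infimum of $\theta(\beta)$ over the continuity points in $(0,\beta_\alpha)$. Theorem 3.3(2) and the continuity of $M$ give $\liminf R^*(m)\ge M(\theta_0)$.

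Since $\theta(\beta)\le1/\beta$, we have $\theta_0\beta_\alpha\le1$. The area law gives $\alpha\le(1-\theta_0)\beta_\alpha^2$. Together these yield $\alpha\theta_0^2\le1-\theta_0$. Hence $\theta_0\le\theta_*$ and $M(\theta_0)\ge M(\theta_*)$.

For $\nu=p_{\mathcal D}$ we have $\beta_\alpha=1+\sqrt\alpha$ and $\theta_0=1/\beta_\alpha$, which gives the second lower bound.

### B.2 Upper Bounds

**Lemma B.1.** *Let $\nu$ be supported on $\mathcal D$, with all weights at most $N^{-c}$ for a fixed $c>0$, and with a continuous profile. Let $q=(1-\varepsilon)\nu+\varepsilon p$, where $\varepsilon=N^{-\alpha+o(1)}$ and $\alpha\ge0$. If $F(\bar\beta)>\alpha$ and $\theta(\beta)\ge\bar\theta$ on $(0,\bar\beta]$, then $\limsup R^*(m^q)\le M(\bar\theta)$.*

*Proof.* It suffices to treat an arbitrary sequence of levels $\sigma_c/\beta_N$. After passing to a subsequence, one of three cases holds.

If $\beta_N\ge\bar\beta$, the rate tends to zero by Step 5 of Appendix A.3.

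If $\beta_N\to0$, the exponents $\beta_N\sqrt{2\ell}\,x_i\cdot Z+h(x_i)$ are $o_P(\ell)$ uniformly in $i$. The largest posterior weight is then at most $N^{-c+o_P(1)}$, and the rate tends to zero by (8).

Suppose finally that $\beta_N\to\beta\in(0,\bar\beta]$. For $t\in[0,1]$,
$$\frac d{dt}G(tw)=16t\sum_jw_j^2-18w_1+2w_2\le0,$$
since $\sum_jw_j^2\le w_1$ and $w_2\le w_1$. So the right side of (8) is at least $G(w)-o_P(1)$. By Step 3 of Appendix A.3, the limit superior of the rate is at most $M(\theta(\beta))\le M(\bar\theta)$. ∎

For $\nu=p_{\mathcal D}$, apply the lemma with $\bar\theta=1/\bar\beta$ and let $\bar\beta$ decrease to $1+\sqrt\alpha$. This proves the second limit. With $\alpha=0$, it also proves the last assertion of the theorem.

For the first limit, fix $\bar\theta\in(0,\theta_*)$ and $\delta\in(0,1)$. Put $a=1/\bar\theta-1$ and
$$\nu(\{x_i\})\propto\max\big(i,N^{\delta^2}\big)^{-1/\bar\theta}.$$
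The normalizing sum is of order $N^{-a\delta^2}$, so the largest weight is of order $N^{-\delta^2}$.

Take a grid $\delta=r_0<\dots<r_K=1$ of mesh at most $1/K$. The weights of $\nu$ agree, up to factors $N^{O(1/K)}$, with those of $\sum_kN^{-a(r_k^2-\delta^2)}U_{r_k}$. Applying (9) and letting $K\to\infty$ gives
$$F(\beta)=\min_{\delta\le r\le1}\big[a(r^2-\delta^2)+(\beta-r)_+^2\big].$$
The unique minimizer is $r(\beta)=\min(1,\max(\delta,\bar\theta\beta))$. Hence $F'(\beta)=2(\beta-r(\beta))_+$, and the profile is $s(\beta)=\min(\beta,r(\beta))$.

This profile is continuous, and $\theta(\beta)\ge\bar\theta$ for $\beta\le1/\bar\theta$. Moreover,
$$F(1/\bar\theta)=\frac{1-\bar\theta}{\bar\theta^2}-a\delta^2>\alpha$$
when $\delta$ is small. Lemma B.1 gives $\limsup R^*(m^q)\le M(\bar\theta)$ for $q=(1-N^{-\alpha})\nu+N^{-\alpha}p$. Letting $\bar\theta$ increase to $\theta_*$ completes the proof. ∎

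## Appendix C. Anisotropic Data

### C.1 Proof of Theorem 5.1

**Step 1: choice of the level.** We first show that $\sigma_I\ge N^{-o(1)}$. Fix $\delta>0$ and an integer $n>4/\delta$. If $\lambda_n\ge N^{-\delta/2}$, then $I(N^{-\delta})\ge n\delta\ell/4>\ell$. Otherwise, for large $N$, (4) gives
$$I(N^{-\delta})\ge I(N^{-\delta/2})\ge\tfrac{\log2}2N^{\delta/2}\sum_{j>n}\lambda_j>\ell .$$

For $\tau>0$, put $u_j=\lambda_j/\tau$, $c_j=u_j/(1+u_j)$ and $k=\sum_jc_j\le2I(\tau)$. Choose $\tau$ so that
$$I(\tau)-\frac{1-\theta}2\sum_jc_j(1-c_j)=\ell,\tag{10}$$
and set $\sigma^2=\theta\tau$. A solution exists because the left side is continuous and lies between $\theta I(\tau)$ and $I(\tau)$.

We have $I(\tau)-I(\tau/\theta)=-\frac12\sum_j\log(1-(1-\theta)c_j)\ge(1-\theta)k/2$. Thus $I(\tau/\theta)\le\ell\le I(\tau)$, which gives $\sigma\in[\theta\sigma_I,\sqrt\theta\,\sigma_I]$ and $\tau\ge N^{-o(1)}$.

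Finally, $\log(1+u_j)\le c_j(1+\log(1+u_j))$ implies $2\ell\le k(1+\log(1+1/\tau))$. So $k\to\infty$. Also $k\le2\ell/\theta$.

**Step 2: distances to the test point.** In an eigenbasis, $X_\sigma$ has coordinates $\sqrt{\tau(u_j+\theta)}\,\zeta_j$ with $\zeta_j$ independent standard normals. Put
$$V(x)=\frac{\|x-X_\sigma\|^2}{2\tau},\qquad K(t)=\log\int e^{-tV}dp=-\frac12\sum_j\Big[\log(1+tu_j)+\frac{t(u_j+\theta)\zeta_j^2}{1+tu_j}\Big].$$
Then
$$K''(t)=\sum_j\Big[\frac{u_j^2}{2(1+tu_j)^2}+\frac{u_j(u_j+\theta)\zeta_j^2}{(1+tu_j)^3}\Big]$$
is decreasing in $t$. The variable $K''(1)$ has mean in $[\theta k/2,k]$ and variance $O(k)$. On $[1/2,2]$, the ratio $K''(t)/K''(1)$ lies in $[1/8,8]$. So with probability tending to one, $K''\asymp k$ on that interval.

Let $J(t)=tK'(t)-K(t)=\int_0^trK''(r)\,dr$. Direct calculation shows that $J(1)$ has variance $O(k)$ and mean equal to the left side of (10). Therefore
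$$J(1)=\ell+O_P(\sqrt k),\qquad K''(1)\le2J(1).\tag{11}$$

**Step 3: the nearest training point.** Condition on $X_\sigma$ and put $\psi(v)=\log p(V\le v)$. This function is concave by Prékopa's theorem.

The function $te^{\psi(v)-tv-K(t)}$ is thus a log-concave density. It is the density of $V+E/t$, where $V$ is drawn under $e^{-tV-K(t)}p$ and $E$ is an independent standard exponential. Its mean is $-K'(t)+1/t$ and its variance is $K''(t)+t^{-2}$.

A log-concave density with standard deviation $\varsigma$ has its mode within $O(\varsigma)$ of its mean, and its maximum is of order $1/\varsigma$ (see [17, Section 5]). For $t\in[1/2,2]$, a mode $v_t$ therefore satisfies
$$v_t=-K'(t)+O(\sqrt k),\qquad\psi(v_t)=-J(t)+O(\sqrt k).$$

Index the training points so that $V_j=V(x_j)$ is increasing. The variables $e^{\psi(V_j)}$ are uniform order statistics, so we may write them as $\Gamma_j/\Gamma_{N+1}$. In particular $\psi(V_1)=-\ell+O_P(1)$.

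Take $t_\pm=1\pm k^{-1/4}$, so that $\pm(J(t_\pm)-J(1))\asymp k^{3/4}$. By (11), $v_{t_+}<V_1<v_{t_-}$ with probability tending to one. Consequently,
$$V_1=-K'(1)+O_P(k^{3/4}),\qquad \ell+V_1+K(1)=O_P(k^{3/4}).\tag{12}$$

To the right of $v_{t_+}$, the slope of $\psi$ is at most $t_+$. Hence, for all $j$,
$$V_j-V_1\ge t_+^{-1}\log(\Gamma_j/\Gamma_1).\tag{13}$$
The posterior weights under $p_{\mathcal D}$ satisfy $w_j/w_1=e^{-(V_j-V_1)/\theta}$. By (13) and (5),
$$\liminf\mathbb P\big(1-w_1\le1/14\big)\ge\frac{\sin\pi\theta}{\pi\theta}\,13^{-\theta}.\tag{14}$$
For any fixed $\theta'\in(\theta,1)$, (13) also gives
$$\sum_jw_j\sqrt{V_j-V_1}\le C_{\theta,\theta'}\sum_je^{-(V_j-V_1)/\theta'}=O_P(1).\tag{15}$$

**Step 4: coverage.** Keep only the term $x_1$ in $(p_{\mathcal D})_\sigma$, and put $a=1/\theta-1$. By (12), the monotonicity of $K''$ and (11),
$$\begin{aligned}\log\frac{p_\sigma(X_\sigma)}{(p_{\mathcal D})_\sigma(X_\sigma)}&\le K(1+a)+\ell+(1+a)V_1\\&=K(1+a)-K(1)-aK'(1)+o_P(\ell)\\&\le\tfrac12a^2K''(1)+o_P(\ell)\le a^2\ell+o_P(\ell).\end{aligned}$$
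Since $a^2<\alpha$, Lemma A.1(a) shows that $m_\sigma(X_\sigma)$ is polynomially close in $N$ to $\sum_jw_jx_j$. As $\tau\ge N^{-o(1)}$, the difference is $o_P(\sqrt{k\tau})$.

**Step 5: the output is close to $x_1$.** The measure $e^{-V-K(1)}p$ is Gaussian, with some mean $\mu$ and covariance $\tau\operatorname{diag}(c_j)$. Put $T(x)=\big(\|x-\mu\|/\sqrt\tau-\sqrt k\big)_+$.

Under this measure, Gaussian concentration gives $\mathbb P(T>t)\le e^{-t^2/2}$, and so $\mathbb Ee^{T^2/4}\le2$. It follows that
$$\mathbb E\Big[\sum_je^{-V_j+T(x_j)^2/4}\ \Big|\ X_\sigma\Big]\le2e^{\ell+K(1)}.$$
Markov's inequality and (12) give $T(x_j)^2/4\le V_j-V_1+O_P(k^{3/4})$ simultaneously for all $j$.

Now $\|x_j-x_1\|\le\sqrt\tau\,(2\sqrt k+T(x_1)+T(x_j))$. Summing against the weights $w_j$ for $j\ge2$, and using (15) and Step 4, we obtain
$$\|m_\sigma(X_\sigma)-x_1\|\le\big(2(1-w_1)+o_P(1)\big)\sqrt{k\tau}.\tag{16}$$

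**Step 6: $x_1$ is isolated.** Put $D=0.6\sqrt{k\tau}$. Given $X_\sigma$ and $x_1$, the other training points, in their original order, are i.i.d. from $p$ conditioned on $V>V_1$. With probability tending to one, that event has $p$-mass at least $1/2$.

By Anderson's inequality, no ball of radius $D$ has more $p$-mass than the centered one. The conditional expected number of other training points within $D$ of $x_1$ is therefore at most
$$2Np(\|x\|\le D)\le2\exp\Big(\ell+\frac{eD^2}{2\tau}-I(\tau/e)\Big),$$
by Chernoff's bound. Since $\log(1+(e-1)c_j)\ge c_j$, we have $I(\tau/e)\ge I(\tau)+k/2\ge\ell+k/2$. The bound is thus at most $2\exp((0.18e-0.5)k)$, which tends to zero.

On the event in (14), up to vanishing probability, (16) now gives
$$d_{1\mathrm{NN}}<0.15\sqrt{k\tau},\qquad d_{2\mathrm{NN}}>0.45\sqrt{k\tau},$$
because $2/14<0.15$. So the output is memorized. The comparison with $M(\theta)/9$ follows from Lemma 3.1, since $(26/3)^\theta<9$. ∎

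### C.2 Proof of Proposition 5.2

Write $x_i=(a_i,x_i')$, where $a_i$ is the first coordinate, and put $L=\ell^{1/4}$. With probability tending to one, the dataset has three properties:

- The vectors $x_i'$ satisfy (2).
- The set $\mathcal I=\{i:a_i\in[L,L+1]\}$ has $N^{1-o(1)}$ elements.
- Every point of $[-2L,2L]$ is within distance $1$ of at least two of the $a_i$.

The last two hold because each relevant interval has Gaussian mass $e^{-O(\sqrt\ell)}$. Fix such datasets. Let $\nu$ be uniform on $\{x_i\}_{i\in\mathcal I}$ and let $q=(1-N^{-\alpha})\nu+N^{-\alpha}p$. Put $\sigma_0=\ell^{-1/3}$, and let $y$ be the first coordinate of $X_\sigma$.

If $\sigma\ge\sigma_0$, the log posterior weights vary over $\mathcal I$ by at most
$$\frac{|y|+L+1}{\sigma^2}+O_P\Big(\frac1{\sigma^2}+\frac{\sqrt\ell}\sigma\Big)=O_P(\ell^{11/12}).$$
Hence $\max_iw_i\le N^{-1+o_P(1)}$.

At $\sigma=\sigma_0$, bound the second block relative to the pure-noise density, as in Step 2 of Appendix A.3. This gives
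$$\log\frac{\nu_\sigma(X_\sigma)}{p_\sigma(X_\sigma)}\le-\frac{(L-|y|)_+^2}{2\sigma_0^2}+O_P(\ell^{5/6})=-\Big(\frac12-o_P(1)\Big)\ell^{7/6}.$$
So $\omega\to1$ in probability at $\sigma_0$, and at all smaller levels by Lemma A.1(b).

Along every sequence of levels we thus have $\max_i(1-\omega)w_i=o_P(1)$. Write the output as $(b,m')$. As in Step 5 of Appendix A.3, $\max_i|m'\cdot x_i'|=o_P(1)$. Also $|b|\le2L$ with probability tending to one, since $b$ is a convex combination of a point of $[L,L+1]$ and an $O_P(1)$ variable.

Uniformly in $i$, the squared distance from the output to $x_i$ is $(b-a_i)^2+\|m'\|^2+1+o_P(1)$. Therefore
$$d_{1\mathrm{NN}}^2\ge1-o_P(1),\qquad d_{2\mathrm{NN}}^2\le d_{1\mathrm{NN}}^2+1+o_P(1).$$
The output is memorized with vanishing probability along every sequence of levels, so $R^*(m^q)\to0$. ∎
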